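# The Minimax Delay of Partially Observable Change Detection in Gaussian Streams with an Anomaly Dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** A monitor reads $m$ of $p$ data streams at each time. It must detect a mean shift that lies in the span of a known anomaly dictionary of rank $k$ and has size at least $\xi\le 1$ in some coordinate. First-order delay theory lets the average run length $\gamma$ tend to infinity, which hides the cost of the dictionary. This paper determines that cost. For independent unit Gaussian noise, $p\ge k^3$, $\gamma\ge(k/\xi)^4$, and $m^3\log\gamma\ge k^2$, the optimal delay for the hardest dictionary is, up to universal constants,

$$
\frac1{\xi^2}\left(\log\gamma+\frac{\min\{k\log p,\ k^{4/3}(\log\gamma)^{1/3}\}}{m}\right).
$$

For smaller $m$ a third term enters, and the delay is determined up to logarithmic factors. The exponent $4/3$ is attained by a variance-penalized allocation computed from a convex quadratic program. The lower bound covers all adaptive schemes and holds even when the change is one atom of an overcomplete dictionary. When $k$ is large, $m\ge k$, and $\log p\ge\sqrt k$, nonadaptive sampling can need at least order $k^{3/2}/\xi^2$ readings, and so can an idealized Thompson sampler with a matched Gaussian prior. The upper bounds extend to a background of rank at most $m/4$, at a cost proportional to that rank, and to sufficiently small shifts in exponential families without a background.

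**Keywords:** partially observable data • minimax detection delay • anomaly dictionary • adaptive sampling • linear bandit • Thompson sampling

## 1. Introduction

In sequential change detection, vectors $X_1,X_2,\ldots\in\mathbb R^p$ follow a known law until an unknown time $\tau$ and a different law afterward. A monitor should signal soon after $\tau$ and rarely before it. When cost or bandwidth allows only $m$ coordinates to be read at a time, the monitor must also decide where to look. This is partially observable sequential change detection (POSCD).

Guo et al. (2024) approach high-dimensional POSCD by expanding the change in a dictionary of anomaly patterns, so that a reading at one location is informative about the others. They use the test statistic as a bandit reward and allocate sensors by Thompson sampling. One of their objections to earlier sampling rules is the lack of an optimality guarantee. Their own theorems describe which variables are favored as the sample size and $m$ grow, but do not bound the delay.

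This leaves three questions. How quickly can a change in a dictionary be detected? How many sensors does that require? Which allocation rule achieves it? Bandit theory suggests a partial answer. For a dictionary of rank $k$ and a peak shift $\xi$, order $\min\{k\log p,k^2\}/\xi^2$ readings locate a strongly shifted coordinate, which can then be watched. We show that detection need not wait for this.

The reason is as follows. After $x/\xi^2$ readings, with $k\ll x\ll k^2$, the monitor may be unable to locate the peak. Nevertheless, for every dictionary, it has a constant probability of either covering the peak or placing its sensors where the average signed shift is at least of order $\xi x/k^2$. In the second case, another $x/\xi^2$ readings give a squared signal-to-noise ratio of order $x^3/k^4$. An alarm at average run length $\gamma$ requires this ratio to reach $\log\gamma$, which gives $x\asymp k^{4/3}(\log\gamma)^{1/3}$.

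Our main result is that, for Gaussian noise and under the size conditions in the abstract, no adaptive scheme improves in the worst case on the better of these two strategies. In particular, if $\log p\ge(k\log\gamma)^{1/3}$ and $\log\gamma\le k^2$, then order $k^{4/3}/(\log\gamma)^{2/3}$ sensors are necessary and sufficient to reach, for every dictionary, the delay order of a single fully observed stream.

Section 2 reviews related work, and Section 3 formulates the minimax problem. Section 4 gives the procedures and their theoretical properties. Section 5 treats backgrounds and exponential families, and Section 6 concludes. Proofs are in the appendices.

## 2. Literature Review

### 2.1. Change Detection Under Sampling Constraints

Liu et al. (2015) allocate sensors by ranking local statistics. Zhang and Mei (2023) and Doss and Zhu (2026) study rules inspired by Thompson sampling. Xu et al. (2021) prove second-order optimality when one of several independent streams changes.

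For a finite set of postchange parameters, Gopalan et al. (2021) obtain the optimal order of the delay as false alarms become rare, and Veeravalli et al. (2024) obtain the optimal first-order constant. Huang et al. (2026) reach that constant in a multichannel model by using upper confidence bounds. Closest to our setting, Liu et al. (2026) treat sparse shifts in a functional basis and prove first-order optimality under design conditions and exact subset optimization. These optimality statements fix the model and let $\gamma\to\infty$. They do not determine how the best delay grows with the dictionary.

### 2.2. Adaptive Detection and Linear Bandits

Arias-Castro (2012) shows that detection is much easier than estimation when all unit-norm linear measurements are available. Castro (2014) gives limits for sparse signals under coordinate measurements. Here the available measurements are the rows of an arbitrary matrix, as in a linear bandit with an arbitrary action set (Lattimore and Szepesvári 2020).

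Maiti et al. (2026) show that, on the Euclidean ball, estimating the best reward is cheaper than identifying a good action by a factor of the dimension. The preprint arXiv:2612.11476 studies optimal-value estimation further. Gangrade et al. (2024) test the feasibility of a linear program from bandit feedback, with a nearly quadratic upper bound and a linear lower bound in the dimension. Our problem differs from these in having a known null law and a budget of $m$ distinct sensors per time point. Zhang and Combes (2021) show that Thompson sampling can have poor regret in combinatorial bandits, whereas Theorem 3 concerns its detection power.

### 2.3. Tools Taken from Earlier Work

Our survey design is an exact version of the design of Kiefer and Wolfowitz (1960), computed by the exchange method of Fedorov (1972); see also Madan et al. (2019). The allocation criterion has the mean–variance form of Markowitz (1952). The dyadic search in Algorithm 2 follows Levin's work investment strategy (Goldreich 2017).

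The lower bounds use the window argument of Lai (1998), the soft-covering idea of Wyner (1975) and Han and Verdú (1993), and the exchangeability of a posterior draw with the true parameter (Russo and Van Roy 2014). To our knowledge, the new steps are the guarantee in Lemma 3 and the bounds for adaptive sampling in Lemmas 6 and 7.

## 3. Minimax POSCD Framework

We write $|\cdot|$ for the Euclidean norm or the size of a set, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_F$ for the Frobenius norm. A subscript $Z$ selects the rows indexed by $Z$. The letters $c$ and $C$ denote positive universal constants whose values may change, and $\asymp$ denotes equality up to such constants.

### 3.1. Composite Decomposition

The Gaussian case of the model of Guo et al. (2024), with standardized noise, is

$$
X_t=B_b\theta_t+\delta\,\mathbf 1\{t>\tau\}+\varepsilon_t,\qquad \delta=B_a\theta_a,\qquad \varepsilon_t\overset{iid}{\sim}N(0,I_p). \tag{1}
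$$

The dictionary $B_a\ne0$ is known and has rank at most $k$. It may have any number of columns, called atoms. We take $B_b=0$ until Section 5. A change $\delta$ is *admissible* if it lies in the column space of $B_a$ and $\|\delta\|_\infty\ge\xi$.

### 3.2. Minimax Detection Delay

At time $t$, a scheme chooses a set $Z(t)$ of at most $m$ variables, using past readings and possibly randomization. It observes $X_t$ on $Z(t)$, and it raises an alarm at a stopping time $T\ge1$. Its average run length and average detection delay are

$$
\mathrm{ARL}=\mathbb E_\infty T,\qquad \mathrm{ADD}(\delta)=\sup_{\tau\ge0}\mathbb E_{\tau,\delta}[T-\tau\mid T>\tau].
$$

We study

$$
\mathcal D=\sup_{\operatorname{rank}B_a\le k}\ \ \inf_{\mathrm{ARL}\ge\gamma}\ \ \sup_{\delta\text{ admissible}}\mathrm{ADD}(\delta),
$$

where the scheme may depend on $B_a$, $\xi$, and $\gamma$. Throughout, we assume

$$
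k\ge2,\qquad p\ge2,\qquad 1\le m\le p,\qquad 0<\xi\le1,\qquad \gamma\ge k^4,
$$

and we put

$$
L=\log\gamma,\qquad \Psi=\min\{k\log p,\ k^{4/3}L^{1/3}\}.
$$

The lower bounds also use

$$
p\ge k^3,\qquad \gamma\ge(k/\xi)^4. \tag{2}
$$

Some condition on $\gamma$ is needed, because stopping at time $\lceil\gamma\rceil$ meets the ARL constraint without using any data.

## 4. Specific Detection Procedure

The main procedure repeats a cycle of three steps. It surveys the dictionary, reallocates the sensors, and tests on fresh data. Let $A$ be a $p\times d$ matrix, $d\le k$, whose columns are a basis of the column space of $B_a$. Denote its rows by $a_i'$, so that $\delta_i=a_i'\vartheta$ for some $\vartheta\in\mathbb R^d$.

### 4.1. Survey Design

**Lemma 1** (McNaughton 1959). *If integers $0\le n_i\le n$ satisfy $\sum_i n_i\le mn$, then each variable $i$ can be read $n_i$ times within $n$ time points.*

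**Lemma 2.** *If $mn\ge2k$, there are integers $0\le n_i\le n$ with sum $mn$ such that $G=\sum_i n_ia_ia_i'$ is invertible and*

$$
a_i'G^{-1}a_i\le\rho:=\frac{4k}{mn}\qquad\text{whenever }n_i<n.
$$

Let $H_1=\{i:n_i=n\}$, so that $|H_1|\le m$. Least squares on this design gives

$$
\hat\delta\sim N(\delta,\Gamma),\qquad \Gamma=AG^{-1}A',\qquad \Gamma_{ii}\le\rho\ \text{ for }i\notin H_1.
$$

### 4.2. Variance-Penalized Variable Selection

A signed allocation is a vector in

$$
\mathcal P=\{v\in\mathbb R^p:\|v\|_\infty\le1,\ \|v\|_1\le m\}.
$$

Here $|v_i|$ is the fraction of time given to variable $i$, and the sign of $v_i$ is the anticipated direction of its shift. We choose

$$
v\in\arg\max_{v\in\mathcal P}\Big\{v'\hat\delta-\frac\kappa2\,v'\Gamma v\Big\},\qquad \kappa=\frac{4k}{m\xi}. \tag{3}
$$

Like the rule of Guo et al. (2024), this gives the sensors to the variables with the highest scores, with ties sharing the budget. The scores are now the absolute entries of $\hat\delta-\kappa\Gamma v$, which discount variables whose estimation errors duplicate one another.

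**Lemma 3.** *Suppose that $|\delta_j|\ge\xi$ and $j\notin H_1$. With probability at least $3/8$, every solution of (3) satisfies*

$$
|v_j|=1\qquad\text{or}\qquad v'\delta\ge\frac{m\xi}4\min\Big\{1,\frac{mn\xi^2}{16k^2}\Big\}. \tag{4}
$$

*Moreover, (3) always has a solution with at most $k+1$ coordinates satisfying $0<|v_i|<1$.*

The lemma places no condition on the dictionary beyond its rank, and it does not involve $p$.

### 4.3. Test Statistics

**Algorithm 1** (Survey, Reallocate, Test)

Replace $m$ by $\min\{m,k^2\}$. Set $n=\lceil512\,\xi^{-2}(L+\Psi/m)\rceil$ and $h=\sqrt{2\log(8m\gamma)}$. Repeat the following cycle of length $6n$.

1. Run the design of Lemma 2 for $n$ time points and compute $\hat\delta$.
2. Find a solution $v$ of (3) with at most $k+1$ fractional coordinates. Let $H_2=\{i:|v_i|=1\}$. Let $H_3$ contain one maximizer of $|\hat\delta_i|$ over $i\notin H_1$, if such an index exists.
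3. Read each of $H_1,H_2,H_3$ for $n$ time points. For each variable in each set, form $\sqrt n$ times its sample mean.
4. During $2n$ further time points, read variable $i$ exactly $\lceil n|v_i|\rceil$ times. From these sample means, form $\sqrt{n/m}\sum_{i:v_i\ne0}v_i\bar X_i$.
5. Raise an alarm if any statistic from steps 3 and 4 has absolute value at least $h$.

With very few sensors, it can be faster to hold random sets of variables for long periods.

**Algorithm 2** (Random Holding, for $m\le k$)

Apply Lemma 2 with $n=2k$ and put $q_i=n_i/(mn)$. Let $\lambda=m/(4k)$, $\nu=\lceil\log_2(16/\lambda)\rceil$, $z=\log(2^\nu\gamma)$, and

$$
t_s=\lceil64\cdot2^s\xi^{-2}(L+\sqrt{mL})\rceil .
$$

Repeat the following cycle.

1. Hold $H_1$ for $t_1$ time points.
2. For $s=1,\ldots,\nu$, generate $2^{\nu-s}$ independent sets, each consisting of the distinct values among $m$ independent draws from $q$. Hold each set for $t_s$ time points.
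3. Raise an alarm if a set $Z$ held for $t$ time points has $t\sum_{i\in Z}\bar X_i^2-|Z|\ge2\sqrt{mz}+2z$.

### 4.4. Theoretical Properties

**Theorem 1.** *In model (1) with $B_b=0$, both algorithms have $\mathrm{ARL}\ge\gamma$ for every dictionary of rank at most $k$. For every admissible change, Algorithm 1 satisfies*

$$
\mathrm{ADD}(\delta)\le\frac C{\xi^2}\Big(L+\frac\Psi m\Big),
$$

*and, when $m\le k$, Algorithm 2 satisfies*

$$
\mathrm{ADD}(\delta)\le\frac{C\log^2k}{\xi^2}\cdot\frac{k(L+\sqrt{mL})}m .
$$

**Theorem 2.** *Under (2), there is a dictionary of rank at most $k$ such that every scheme with $\mathrm{ARL}\ge\gamma$ has*

$$
\mathrm{ADD}(\delta)\ge\frac c{\xi^2}\left(L+\frac1m\min\Big\{\Psi,\ k\sqrt{mL}+\frac{kL}{\log(k/\xi)}\Big\}\right)
$$

*for some admissible $\delta$ that is a multiple of a single atom.*

The hard dictionary is overcomplete. If at most $k$ columns are allowed, the same bound holds with dense coefficient vectors. Together, the two theorems give the main result.

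**Corollary 1.** *Assume (2).*

*(a) If $m^3L\ge k^2$, and in particular if $m\ge k^{2/3}$, then*

$$
\boxed{\ \mathcal D\asymp\frac1{\xi^2}\left(L+\frac{\min\{k\log p,\ k^{4/3}L^{1/3}\}}m\right).\ }
$$

*(b) For every $m$, the ratio of $\mathcal D$ to*

$$
\frac1{\xi^2}\left(L+\frac{\min\{k\log p,\ k^{4/3}L^{1/3},\ k(L+\sqrt{mL})\}}m\right)
$$

*lies between $c/\log(k/\xi)$ and $C\log^2k$.*

*(c) Suppose that $\log p\ge(kL)^{1/3}$ and $L\le k^2$, and let $m^*=k^{4/3}L^{-2/3}$. If $m\ge m^*$, then $\mathcal D\le CL/\xi^2$. Conversely, $\mathcal D\le KL/\xi^2$ with $K\ge1$ requires $m\ge cm^*/K^2$.*

Each term in the minimum in (b) corresponds to a strategy: locating the peak, pooling many weakly shifted variables, or holding random variables. Up to logarithmic factors, no other strategy is needed in the worst case.

We next compare with Thompson sampling in an idealized test, where the change is either present from time 1 or absent. Write $\delta=A\vartheta$ with $A$ of size $p\times k$, and give $\vartheta$ the prior $N(0,16\xi^2I_k/k)$. A *single-draw rule* draws $\vartheta_t^\star$ from the exact current posterior and chooses $Z(t)$ as a function of $t$, $\vartheta_t^\star$, and an independent random seed. This class contains Thompson sampling with this prior for every fixed reward function. It also contains all nonadaptive rules.

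**Theorem 3.** *Assume (2) and let $k$ exceed a universal constant. There is a $p\times k$ dictionary $A$ for which the following statements hold with*

$$
n_0=\frac{ck}{m\xi^2}\min\{\log p,\sqrt m,\sqrt k\}.
$$

*(a) Every test of level at most $1/10$ that uses at most $n_0$ steps of a single-draw rule has power below $1/2$ against some admissible change.*

*(b) Every scheme with $\mathrm{ARL}\ge\gamma$ whose sampling sets are independent of the data has $\mathrm{ADD}(\delta)\ge n_0/4$ for some admissible change.*

For example, take $m=k$, $\xi=1$, $\gamma=k^4$, and $\log p\ge\sqrt k$. Algorithm 1 has delay $O((k\log k)^{1/3})$, whereas these rules need at least order $\sqrt k$ time points. The hard changes are themselves a sample from the sampler's prior. Theorem 3 does not cover the particular rule of Guo et al. (2024), which uses a variational spike-slab posterior and also its mean.

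## 5. Backgrounds and Exponential Families

### 5.1. An Arbitrary Low-Rank Background

If the coefficients $\theta_t$ in (1) are unrestricted, a change can be identified only modulo the background. We measure its size accordingly.

**Proposition 1.** *Let $B_b$ be known and have rank $k_b\ge1$, and let $m\ge4k_b$. There are schemes that, for every sequence $(\theta_t)$, have $\mathrm{ARL}\ge\gamma$ and satisfy the bounds of Theorem 1 multiplied by $Ck_b$, for every $\delta=B_a\theta_a$ with $\min_u\|\delta-B_bu\|_\infty\ge\xi$.*

Thus allowing a background of bounded rank does not change the order of the worst-case delay.

### 5.2. Small Shifts in Exponential Families

Suppose now that the readings are independent, with densities $\exp\{\eta x-\psi(\eta)\}$ relative to a fixed nondegenerate measure. The in-control parameters $\eta_i$ are known and lie in a compact subset $E$ of the interior of the natural parameter space. After the change they become $\eta_i+\delta_i$, with $\delta=B_a\theta_a$. Put $\sigma_i^2=\psi''(\eta_i)$. Poisson and binomial streams are examples.

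**Proposition 2.** *There is $\xi_0>0$, depending on $k,m,\gamma,\psi,E$ but not on $p$ or $B_a$, with the following property. For $\xi\le\xi_0$, there are schemes with $\mathrm{ARL}\ge\gamma/\xi^2$ that satisfy the delay bounds of Theorem 1, with a larger universal constant, whenever $\xi\le\max_i\sigma_i|\delta_i|\le2\xi$.*

## 6. Conclusion

For Gaussian streams satisfying (2), we have determined the worst-case cost of an anomaly dictionary under partial observation. The order is exact when $m^3\log\gamma\ge k^2$, and it is determined up to logarithmic factors otherwise. When $p$ is large, a minimax monitor can signal without locating the peak, by pooling many variables that are each only weakly shifted.

Several questions remain open: the logarithmic gap for very small $m$, the need for the factor $k_b$ in Proposition 1, and shifts of fixed size in exponential families. The results concern the hardest dictionary of a given rank, and particular dictionaries can be easier. The constants have not been optimized.

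## Appendix A. Upper Bounds

### A.1. Proofs of Lemmas 1 and 2

For Lemma 1, list the required readings with those of each variable adjacent, and assign the $r$th reading to time $r$ modulo $n$. Each time receives at most $m$ readings, all of different variables.

For Lemma 2, start from any feasible counts with $G$ invertible. Put $l_i=a_i'G^{-1}a_i$ and $\epsilon=k/(mn)\le1/2$. Because $\sum_in_il_i=d\le k$, some $j$ has $n_j\ge1$ and $l_j\le\epsilon$. Suppose that $n_i<n$ and $l_i>4\epsilon$. Moving one reading from $j$ to $i$ multiplies $\det G$ by

$$
(1+l_i)(1-l_j)+(a_i'G^{-1}a_j)^2\ge(1+4\epsilon)(1-\epsilon)\ge1+\epsilon .
$$

There are finitely many designs, so these exchanges end at one with the required property. ∎

### A.2. Proof of Lemma 3

By symmetry, assume $\delta_j\ge\xi$. Let $W=AG^{-1/2}$ have rows $w_i'$. We can write $\delta=W\mu$ and $\hat\delta=W(\mu+g)$, where $g\sim N(0,I_d)$. Also $|w_j|^2\le\rho$.

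Let $\Pi$ be the Euclidean projection onto the symmetric convex set $W'\mathcal P$. For any solution $v$ of (3),

$$
u:=W'v=\Pi\big((\mu+g)/\kappa\big),\qquad v'\delta=\langle u,\mu\rangle .
$$

Define

$$
u_0=\Pi(g/\kappa),\qquad s=\frac{\xi}{2\kappa\rho},\qquad f(g)=\langle u_0,\mu\rangle+2s\langle w_j,g-\kappa u_0\rangle .
$$

The map $\Pi$ is odd, so $f$ is odd. The event $\{|g|^2\le4k\}$ is symmetric and has probability at least $3/4$. Hence

$$
\mathbb P\{|g|^2\le4k,\ f(g)\ge0\}\ge3/8 .
$$

Work on this event and suppose that $v_j<1$. Let $e=W(\mu+g-\kappa u)$ be the gradient of the objective in (3). By first-order optimality, $v$ maximizes the linear function $\tilde v\mapsto\tilde v'e$ on $\mathcal P$.

*Case 1: $e_j>\xi/2$.* We must have $v_j\ge0$ and $\|v\|_1=m$, since otherwise $v_j$ could be increased. We must also have $v_ie_i\ge|v_i|e_j$ for every $i$, since otherwise weight could be moved from $i$ to $j$. Thus $v'e\ge m\xi/2$. On the other hand,

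$$
v'e=v'\delta+\langle u,g\rangle-\kappa|u|^2\le v'\delta+\frac{|g|^2}{4\kappa}\le v'\delta+\frac{m\xi}4 .
$$

Therefore $v'\delta\ge m\xi/4$.

*Case 2: $e_j\le\xi/2$.* The definition of $e_j$ gives

$$
\kappa\langle w_j,u-u_0\rangle\ge\frac\xi2+\langle w_j,g-\kappa u_0\rangle .
$$

A projection onto a closed convex set satisfies $\langle\Pi y-\Pi y',y-y'\rangle\ge|\Pi y-\Pi y'|^2$. Combining this with $|u-u_0-sw_j|^2\ge0$ yields

$$
\langle u-u_0,\mu\rangle\ge\kappa|u-u_0|^2\ge2s\kappa\langle w_j,u-u_0\rangle-s^2\kappa\rho .
$$

The last two displays imply

$$
v'\delta\ge s\xi-s^2\kappa\rho+f(g)\ge\frac{\xi^2}{4\kappa\rho}=\frac{m\xi}4\cdot\frac{mn\xi^2}{16k^2}.
$$

This proves (4).

Finally, the solution set is the polytope $\{v\in\mathcal P:W'v=u\}$. A point with at least $d+2$ fractional coordinates can be perturbed in both directions on those coordinates while preserving $W'v$ and $\|v\|_1$. An extreme point therefore has at most $d+1$ of them. ∎

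### A.3. Proof of Theorem 1

Suppose that a cycle has length $t_0$, alarms with probability at most $1/\gamma$ in control, and alarms with probability at least $\omega$ when it lies wholly after the change. Different cycles use independent data, so

$$
\mathrm{ARL}\ge\gamma,\qquad \mathrm{ADD}\le t_0(1+1/\omega). \tag{5}
$$

**Algorithm 1.** Reducing $m$ to $k^2$ is harmless because $\Psi/k^2\le L$. We have $mn\ge2k$, so Lemma 2 applies. Step 4 is feasible by Lemma 1, since $\sum_i\lceil n|v_i|\rceil\le mn+k+1\le2mn$.

Given the survey, there are at most $2m+2$ statistics, each Gaussian with variance at most one. For step 4, this follows from $\sum_{v_i\ne0}v_i^2/\lceil n|v_i|\rceil\le m/n$. In control the statistics are centered, so the alarm probability is at most $2(2m+2)e^{-h^2/2}\le1/\gamma$.

After the change, a statistic whose mean has absolute value at least $h$ triggers an alarm with probability at least $1/2$. Since $m\le k^2$ and $\gamma\ge k^4$, we have $h^2\le5L$. Let $|\delta_j|\ge\xi$ and put $x=mn\xi^2\ge512\max\{L,\Psi\}$. If $j\in H_1$, its statistic has absolute mean at least $\sqrt n\,\xi\ge h$. Assume now that $j\notin H_1$.

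If $\Psi=k\log p$, then

$$
\mathbb P\Big\{\max_{i\notin H_1}|\hat\delta_i-\delta_i|>\xi/4\Big\}\le2pe^{-x/(128k)}\le2p^{-3}\le\frac14 .
$$

Outside this event, the variable in $H_3$ has absolute shift at least $\xi/2$, and $\sqrt n\,\xi/2\ge h$.

If $\Psi=k^{4/3}L^{1/3}$, apply Lemma 3. With probability at least $3/8$, either $j\in H_2$ or the statistic of step 4 has squared mean at least

$$
\min\Big\{\frac x{16},\ \frac{x^3}{4096k^4}\Big\}\ge5L .
$$

In all cases $\omega\ge3/16$, and (5) gives $\mathrm{ADD}\le38n$.

**Algorithm 2.** A cycle tests $2^\nu\le128k/m$ sets, and $z\le3L$. The inequality $\mathbb P\{\chi_r^2-r\ge2\sqrt{rz}+2z\}\le e^{-z}$ of Laurent and Massart (2000) bounds the in-control alarm probability by $1/\gamma$.

Suppose that a set $Z$ held for $t_s$ time points satisfies $\sum_{i\in Z}\delta_i^2\ge2^{-s}\xi^2$. Its statistic has mean $\Delta\ge64(L+\sqrt{mL})$ and variance at most $2m+4\Delta$. The threshold is below $\Delta/2$, so Chebyshev's inequality gives an alarm probability of at least $1/2$.

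Let $j$ maximize $|\delta_j|$. If $j\in H_1$, then $H_1$ is such a set. Otherwise, Cauchy–Schwarz and Lemma 2 give $\sum_iq_i\delta_i^2\ge\delta_j^2/(4k)$. We can therefore choose $0\le y_i\le\delta_i^2/\delta_j^2$ with $m\sum_iq_iy_i=\lambda\le1/4$.

For a random set $Z$ from step 2, let $Y=\sum_{i\in Z}y_i$, so that $\sum_{i\in Z}\delta_i^2\ge\xi^2Y$. Since $mq_i\le1$, the probability that $i\in Z$ lies between $mq_i/2$ and $mq_i$. Distinct $i,i'$ both belong to $Z$ with probability at most $m^2q_iq_{i'}$. Hence $\mathbb EY\ge\lambda/2$ and $\mathbb EY^2\le\lambda+\lambda^2$. Taking expectations in

$$
Y-\frac{Y^2}4\le\min\{Y,1\}\le2^{-\nu}+\sum_{s=1}^\nu2^{-s}\mathbf 1\{Y\ge2^{-s}\}
$$

and using $2^{-\nu}\le\lambda/16$, we find an $s$ with $\mathbb P\{Y\ge2^{-s}\}\ge2^s\lambda/(8\nu)$. One of the $2^{\nu-s}$ sets at that level has $Y\ge2^{-s}$ with probability at least $1-e^{-2/\nu}\ge1/\nu$.

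Thus $\omega\ge1/(2\nu)$. The cycle length is at most $C\nu2^\nu\xi^{-2}(L+\sqrt{mL})$, and $\nu\le C\log k$. The bound follows from (5). ∎

## Appendix B. Lower Bounds

We first reduce delay to testing. We then construct a dictionary for which a randomly chosen atom is hard to distinguish from a Gaussian random change, whatever the sampling rule. Finally, we bound the information that a rule can collect against the Gaussian change.

### B.1. Reduction to a Test

An *$n$-step test* samples adaptively for $n$ time points, with the change either present throughout or absent.

**Lemma 4.** *Let $1\le n<\gamma$. If a scheme has $\mathrm{ARL}\ge\gamma$ and $\mathrm{ADD}(\delta)\le n/2$ on a set of changes, then some $n$-step test has level at most $n/\gamma$ and power at least $1/2$ on that set. If the scheme samples nonadaptively, so does the test.*

*Proof.* Some $\tau$ has $\mathbb P_\infty(T>\tau)>0$ and $\mathbb P_\infty(T\le\tau+n\mid T>\tau)\le n/\gamma$. Otherwise,

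$$
\mathbb E_\infty T\le n\sum_{j\ge0}\mathbb P_\infty(T>jn)<n\sum_{j\ge0}(1-n/\gamma)^j=\gamma .
$$

Simulate the scheme in control up to time $\tau$, conditionally on $T>\tau$. Continue it on the real data, and reject if it stops within $n$ steps. Markov's inequality gives the power. ∎

We also use the data-processing bound

$$
\mathrm{KL}(Q\,\|\,P)\ge Q(\mathcal E)\log\frac1{P(\mathcal E)}-\log2\quad\text{for every event }\mathcal E. \tag{6}
$$

### B.2. The Hard Dictionary

For vectors $a_i$, write $J_Z=\sum_{i\in Z}a_ia_i'$.

**Lemma 5.** *There are universal constants $k_0,c_0,C_1$ with the following property. If $k\ge k_0$, $N\ge k^3$, and $\ell:=\log N\le c_0k$, then there are $a_1,\ldots,a_N\in\mathbb R^k$ such that:*

*(i) $1/2\le|a_i|\le2$ for all $i$.*

*(ii) For every $Z$ and $1\le r\le k$, the $r$ largest eigenvalues of $J_Z$ sum to at most $C_1\big(r+|Z|(r+\ell)/k\big)$.*

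*(iii) For every polynomial $f$ of degree at most two, the fraction of indices with $f(a_i)>0$ is within $C_1k/\sqrt N$ of the $N(0,I_k/k)$ probability of $\{f>0\}$.*

*Proof.* Draw the $a_i$ independently from $N(0,I_k/k)$. Property (i) fails with probability at most $2Ne^{-ck}$, which is below $1/4$ for suitable $c_0,k_0$.

For (ii), fix $r$ and a set $Z$ of size $s\ge1$. The square root of the eigenvalue sum for $kJ_Z$ is a 1-Lipschitz function of an $s\times k$ standard Gaussian matrix. That matrix has expected operator norm at most $\sqrt s+\sqrt k$, so the function has mean at most $\sqrt r(\sqrt s+\sqrt k)$. By Gaussian concentration, it exceeds this value by $\sqrt{6s\ell}$ with probability at most $N^{-3s}$. A union bound over $Z$ and $r$ gives failure probability at most $2/N$.

The sets in (iii) form a class of Vapnik–Chervonenkis dimension at most $\binom{k+2}2$. For a class of dimension $V$, the expected maximal difference between empirical and true probabilities is at most $C\sqrt{V/N}$ (Vershynin 2018, Theorem 8.3.23). By Markov's inequality, (iii) fails with probability at most $1/4$ when $C_1$ is large. ∎

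For $N\le p$, let $A$ have these $N$ rows and $p-N$ zero rows, and let $B_a=AA'$. The changes

$$
\delta^{(j)}=4\xi Aa_j,\qquad j=1,\ldots,N,
$$

are multiples of single atoms. They are admissible because $\delta_j^{(j)}=4\xi|a_j|^2\ge\xi$.

Let $\Lambda$ and $F$ be the maxima of $\|J_Z\|$ and $\|J_Z\|_F^2$ over $|Z|\le m$. Since $\operatorname{tr}J_Z\le4m$, we have $F\le4m\Lambda$. Property (ii) also gives

$$
\Lambda\le C\Big(1+\frac{m\ell}k\Big),\qquad F\le C\Big(m+\frac{m^2}k+\frac{m^2\ell^2}{k^2}\Big). \tag{7}
$$

To see the second bound, note that the $r$th eigenvalue is at most $C_1(1+m/k)+C_1m\ell/(kr)$. Eigenvalues below $2C_1(1+m/k)$ contribute at most $8C_1m(1+m/k)$ to the sum of squares. Each remaining eigenvalue is at most $2C_1m\ell/(kr)$, and $\sum_r r^{-2}<\infty$.

### B.3. Replacing the Atoms by a Gaussian Change

Fix any $n$-step sampling rule, which may depend on $A$, and put $x=mn\xi^2$. Let $P_\vartheta$ be the law of its full transcript $\mathcal H$ when $\delta=A\vartheta$. Define

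$$
\beta=\frac{16\xi^2}k,\qquad \pi=N(0,\beta I_k),\qquad Q=\int P_\vartheta\,\pi(d\vartheta),\qquad \bar P=\frac1N\sum_{j=1}^NP_{4\xi a_j}.
$$

In this subsection and the next, expectations refer to $\vartheta\sim\pi$ and $\mathcal H\sim P_\vartheta$. Write $J_s=J_{Z(s)}$ and $V_s=J_1+\cdots+J_s$. The sampling probabilities cancel from the likelihood ratio. The posterior after $s$ steps is therefore $N(\bar\vartheta_s,\Sigma_s)$, where $\Sigma_s=(\beta^{-1}I+V_s)^{-1}\preceq\beta I$. In particular,

$$
\mathbb E|\bar\vartheta_s|^2=\mathbb E\operatorname{tr}(\beta I-\Sigma_s)\le\beta^2\,\mathbb E\operatorname{tr}V_s\le4\beta^2ms. \tag{8}
$$

**Lemma 6.** *There is a universal $c_1>0$ such that, after enlarging $k_0$, the condition $x\le c_1k\ell$ implies $\mathrm{TV}(\bar P,Q)\le1/4$.*

*Proof.* Let $q_{\mathcal H}(\vartheta)=(dP_\vartheta/dQ)(\mathcal H)$. This is the posterior density relative to $\pi$, so its logarithm is quadratic in $\vartheta$. Lemma 5(iii) applies to all its superlevel sets, for every transcript. Integrating over levels from $0$ to $M=N^{1/12}$ gives

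$$
\frac{d\bar P}{dQ}(\mathcal H)\ge\frac1N\sum_j\min\{q_{\mathcal H}(4\xi a_j),M\}\ge\int\min\{q_{\mathcal H},M\}\,d\pi-\frac{C_1Mk}{\sqrt N}.
$$

Since $\int q_{\mathcal H}\,d\pi=1$ and $k\le N^{1/3}$,

$$
\mathrm{TV}(\bar P,Q)=\mathbb E\Big(1-\frac{d\bar P}{dQ}\Big)_+\le C_1N^{-1/12}+\mathbb P\{q_{\mathcal H}(\vartheta)>M\}.
$$

The Gaussian density formula gives

$$
\mathbb E\log q_{\mathcal H}(\vartheta)=\tfrac12\mathbb E\log\det(I+\beta V_n)\le2\beta mn=32x/k .
$$

The negative part of $\log q_{\mathcal H}(\vartheta)$ has mean at most one, because $q\log(1/q)\le1$. By Markov's inequality, the last probability is at most $12(32x/k+1)/\ell$. Choose $c_1$ small and $k_0$ large. ∎

### B.4. Information Against the Gaussian Change

**Lemma 7.** *Every $n$-step sampling rule satisfies*

$$
\mathrm{KL}(Q\,\|\,P_0)\le C\left(\frac{x^2\ell}{k^3}+\min\Big\{\frac{x^2}{mk^2},\ \frac{x\log(kmn)}k\Big\}\right). \tag{9}
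$$

*Every single-draw rule also satisfies*

$$
\mathrm{KL}(Q\,\|\,P_0)\le2y+y^{3/2},\qquad y=n^2\beta^2F. \tag{10}
$$

*Proof.* **First bound in (9).** Under $Q$, given the past and $Z(s)$, the next observation is Gaussian with mean $A_{Z(s)}\bar\vartheta_{s-1}$ and covariance $I+A_{Z(s)}\Sigma_{s-1}A_{Z(s)}'$. The chain rule and the inequality $a-\log(1+a)\le a^2/2$ for $a\ge0$ give

$$
\mathrm{KL}(Q\,\|\,P_0)\le\frac12\sum_{s=1}^nR_s+\frac{n\beta^2F}4,\qquad R_s=\mathbb E\big[\bar\vartheta_{s-1}'J_s\bar\vartheta_{s-1}\big]. \tag{11}
$$

By (8), $R_s\le4\Lambda\beta^2m(s-1)$. Since $F\le4m\Lambda$, the right side of (11) is at most $\Lambda\beta^2mn^2=256\Lambda x^2/(mk^2)$. Now use (7).

**Second bound in (9).** Reveal the $t=mn$ readings one at a time, filling unused capacity with readings of a zero row. Let $i_r$ be the variable read at position $r$, and let $\mu_r$ be the posterior mean after that reading. Put

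$$
U=\max_{r\le t}|\mu_r|,\qquad D=\max_{1\le r\le t}|\mu_r-\mu_{r-1}| .
$$

Doob's inequality and (8) give $\mathbb EU^2\le16\beta^2t$. The $r$th increment has norm at most $2\beta|\zeta_r|$, where the standardized innovation $\zeta_r$ is standard normal. Hence $\mathbb ED^2\le C\beta^2\log(2t)$.

Call variable $i$ a *leader* at position $r$ if

$$
\langle a_i,\mu_r\rangle^2>\frac{3C_1\ell}k\,|\mu_r|^2 .
$$

Lemma 5(ii), applied to the largest eigenvalue for a set of size $k$, shows that there are fewer than $k$ leaders at any position. There are none at position zero.

Let $W$ be the maximum of $|\langle a_i,\vartheta-\mu_r\rangle|$ over $0\le r<t$ and over those $i$ that are leaders at $r$ or equal $i_{r+1}$. Given the history and the next index, each such inner product is centered Gaussian with variance at most $4\beta$. There are at most $k$ of them at each position. Thus $\mathbb P(W>w)\le2kt\,e^{-w^2/(8\beta)}$, and $\mathbb EW^2\le C\beta\log(kt)$.

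Every variable $i=i_{r+1}$ that is read satisfies

$$
|\langle a_i,\vartheta\rangle|\le\sqrt{3C_1\ell/k}\;U+2D+W .
$$

This is immediate if $i$ is not a leader at $r$. Otherwise, let $r'\in[1,r]$ be the first position at which it is a leader, and write

$$
\vartheta=\mu_{r'-1}+(\mu_{r'}-\mu_{r'-1})+(\vartheta-\mu_{r'}).
$$

The three pieces give the three terms. By convexity of divergence and $\beta\le8$,

$$
\mathrm{KL}(Q\,\|\,P_0)\le\frac12\sum_{r=1}^t\mathbb E\langle a_{i_r},\vartheta\rangle^2\le C\Big(\frac{\ell\beta^2t^2}k+\beta t\log(kt)\Big).
$$

Since $\beta t=16x/k$, this completes (9).

**Bound (10).** Condition on the seed, so that $J_s=M_s(\vartheta_s^\star)$ for a deterministic function $M_s$. Its values are positive semidefinite, with $\|M_s\|\le\|M_s\|_F\le\sqrt F$. Given the past, $\vartheta_s^\star$ and $\vartheta$ have the same law. Therefore

$$
R_s=\mathbb E\big[\bar\vartheta_{s-1}'M_s(\vartheta)\bar\vartheta_{s-1}\big].
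$$

The Gaussian update formula gives

$$
\bar\vartheta_{s-1}=\sum_{r<s}\Sigma_rA_{Z(r)}'\varepsilon_{r,Z(r)}+\sum_{r<s}\Sigma_rJ_r(\vartheta-\bar\vartheta_{r-1}).
$$

Conditionally on $\vartheta$, the first sum is a martingale, because $\Sigma_r$ is determined before $\varepsilon_r$ is drawn. Its expected quadratic form in $M_s(\vartheta)$ is

$$
\sum_{r<s}\mathbb E\operatorname{tr}\big(M_s(\vartheta)\Sigma_rJ_r\Sigma_r\big)\le n\beta^2F .
$$

Given the past and $Z(r)$, the vector $\vartheta-\bar\vartheta_{r-1}$ is centered with covariance at most $\beta I$. Each term in the second sum thus has expected squared norm at most $\beta^3F$. The expected quadratic form of that sum is at most $n^2\beta^3F^{3/2}$.

It follows that $R_s\le2n\beta^2F+2n^2\beta^3F^{3/2}$, and (11) gives (10). ∎

### B.5. Proofs of Theorems 2 and 3 and Corollary 1

We use repeatedly that $\mathrm{ADD}\ge1$ and that $\max\{1,\lfloor a\rfloor/2\}\ge a/4$. Hence any case in which an integer $n=\lfloor a\rfloor$ below equals zero is trivial.

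**The term $L/\xi^2$.** Take a dictionary consisting of one coordinate vector, and let $n=\lfloor L/(16\xi^2)\rfloor$. For a shift of size $\xi$, every $n$-step experiment has divergence at most $L/32$. If the delay were at most $n/2$, then Lemma 4, (6), and $\xi^{-2}\le\sqrt\gamma$ would bound that divergence below by

$$
\tfrac12\log(\gamma/n)-\log2\ge L/4-\tfrac12\log(L/4)\ge L/8 .
$$

This is a contradiction, so the delay is at least $L/(64\xi^2)$.

**Choice of the dictionary size.** Given $R\le\min\{k\log p,k^2\}$ and a small universal $\epsilon>0$, put

$$
N=\max\big\{k^3,\ \lceil e^{\epsilon R/(c_1k)}\rceil\big\}.
$$

For small $\epsilon$ and large $k_0$, condition (2) and $k\ge k_0$ give $N\le p$ and

$$
\ell\le3\log k+\frac{\epsilon R}{c_1k}\le c_0k. \tag{12}
$$

Lemmas 5–7 then apply to every $n$ with $x=mn\xi^2\le\epsilon R$.

**Proof of Theorem 2.** Let

$$
R=\min\Big\{\Psi,\ \max\Big(k\sqrt{mL},\ \frac{kL}{\log(k/\xi)}\Big)\Big\}.
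$$

If $k<k_0$ or $L>k^2$, then $R\le CL$ and the one-coordinate dictionary suffices. Otherwise $R\le k^2$. Take the dictionary just chosen and $n=\lfloor\epsilon R/(m\xi^2)\rfloor$.

Since $x\le\epsilon k^{4/3}L^{1/3}$, inequality (12) gives $x^2\ell/k^3\le C\epsilon L$. Since $\log(kmn)\le3\log(k/\xi)$, the minimum in (9) is at most $3\epsilon L$. Thus $\mathrm{KL}(Q\,\|\,P_0)\le C\epsilon L$ for every $n$-step rule.

Suppose that a scheme has $\mathrm{ADD}(\delta^{(j)})\le n/2$ for all $j$. The test from Lemma 4 rejects with probability at least $1/2$ under $\bar P$, and hence at least $1/4$ under $Q$ by Lemma 6. Its level is at most $n/\gamma\le\gamma^{-1/2}$. By (6),

$$
\mathrm{KL}(Q\,\|\,P_0)\ge L/8-\log2\ge L/16,
$$

provided $k_0\ge16$. For small $\epsilon$ this is a contradiction, so some atom has delay at least $cR/(m\xi^2)$. Choosing whichever of the two dictionaries gives the larger bound proves the theorem. ∎

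**Proof of Theorem 3.** Take $R=k\min\{\log p,\sqrt m,\sqrt k\}$ and $n_0=\epsilon R/(m\xi^2)$. By (12), $\ell\le C\sqrt k$. For $n\le n_0$, inequality (7) gives

$$
y\le C\Big(\frac{x^2}{mk^2}+\frac{x^2}{k^3}\Big)\le C\epsilon^2 .
$$

For small $\epsilon$, (10) and Pinsker's inequality yield $\mathrm{TV}(Q,P_0)\le1/8$. By Lemma 6, a test of level at most $1/10$ has average power at most $1/10+1/8+1/4<1/2$ over the changes $\delta^{(j)}$. This proves (a). Part (b) follows from Lemma 4, since $n_0/\gamma\le1/10$. ∎

**Proof of Corollary 1.** The condition $m^3L\ge k^2$ is equivalent to $k\sqrt{mL}\ge k^{4/3}L^{1/3}$. Theorems 1 and 2 then match, which proves (a). If the condition fails, then $m<k$, and the better of the two algorithms gives (b).

In (c) we have $\Psi=m^*L$, so sufficiency follows from Theorem 1. By Theorem 2, $\mathcal D\le KL/\xi^2$ forces either $m\ge cm^*/K$ or $m\ge ck^2/(K^2L)$. Finally, $k^2/L\ge m^*$ when $L\le k^2$. ∎

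## Appendix C. Extensions

### C.1. Proof of Proposition 1

Take $B_b$ to have full column rank, and let $r=\lfloor m/2\rfloor\ge2k_b$. Apply Lemma 2 to $B_b$ with $n=1$ and budget $r$. This gives a set $S$ of $r$ variables such that $G_b=B_{b,S}'B_{b,S}$ is invertible and every row $b_i'$ outside $S$ has $b_i'G_b^{-1}b_i\le4k_b/r$.

Read $S$ at every time. Together with any set $Z$ of at most $r$ further readings, this reveals the $Z$-coordinates of

$$
\tilde X_t=X_t-B_bG_b^{-1}B_{b,S}'X_{t,S}.
$$

This vector does not involve $\theta_t$. Its postchange mean lies in a known subspace of dimension at most $k$. That mean differs from $\delta$ by a background vector, so its largest absolute coordinate is at least $\xi$.

The noise on $Z$ is the difference of two Gaussian vectors with covariances $I$ and $B_{b,Z}G_b^{-1}B_{b,Z}'$. The latter matrix has the same norm as $\sum_{i\in Z}G_b^{-1/2}b_ib_i'G_b^{-1/2}$. Rows in $S$ contribute at most one to this norm, and the other rows contribute at most $4k_b$. The noise covariance is therefore at most $2(2+4k_b)I\preceq12k_bI$.

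Add independent Gaussian noise to make the covariance exactly $12k_bI$, and rescale. The result is model (1) without a background, with budget $r\ge m/3$ and shift size $\xi/\sqrt{12k_b}$. Theorem 1 applies. ∎

### C.2. Proof of Proposition 2

Run either algorithm with shift size one and dictionary $\operatorname{diag}(\sigma_i)B_a$, replacing each time point by a block of $b=\lceil\xi^{-2}\rceil$ time points. Transform each block sum by its randomized in-control distribution function, followed by the standard normal quantile function $\Phi^{-1}$. In control, the transformed readings are exactly independent standard normal variables. Hence $\mathrm{ARL}\ge b\gamma$.

Let $S_i(z)$ be the $\Phi(z)$-quantile of the in-control block sum. After the change, a transformed reading has density

$$
\exp\big\{\delta_iS_i(z)-b[\psi(\eta_i+\delta_i)-\psi(\eta_i)]\big\}
$$

relative to $N(0,1)$. Consider any sequence along which $b\to\infty$, $\eta_i$ converges in $E$, and $\sqrt b\,\sigma_i\delta_i\to\mu$. Lyapunov's central limit theorem gives

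$$
\frac{S_i(z)-b\psi'(\eta_i)}{\sigma_i\sqrt b}\to z,
$$

so the density converges to $e^{\mu z-\mu^2/2}$. By Scheffé's lemma and compactness, the total variation distance from $N(\sqrt b\,\sigma_i\delta_i,1)$ tends to zero uniformly over $\eta_i\in E$ and $\sigma_i|\delta_i|\le2\xi$.

The number of transformed readings in a cycle is bounded in terms of $k,m,\gamma$, because $\Psi\le k^{4/3}L^{1/3}$. The approximating Gaussian change has peak at least one. Coupling the readings successively shows that, for small $\xi$, each postchange cycle alarms with probability at least half the bound $\omega$ from Appendix A.3. The conclusion follows from (5). ∎
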